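# Estimation of the Fisher Information and the MMSE Beyond the Observed Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the Fisher information at the output of a Gaussian channel can be estimated from $n$ samples taken at a *lower* signal-to-noise ratio (SNR). The input is unknown and subject only to a moment constraint, and $\theta\in(0,1)$ is the ratio of the observed SNR to the target SNR. First, a stability inequality for the partial removal of Gaussian noise is proved and used to analyze a minimum distance estimator. Second, a matching lower bound is constructed. Together they show that the minimax error is
$$n^{-\theta/2}\exp\big(-(\kappa(\theta)+o(1))(\log n)^{1/4}\big),$$
with $\kappa(\theta)$ in closed form. Third, the same rate is obtained for the minimum mean squared error (MMSE) and the mutual information. One fitted input law attains it for all three quantities at every fixed higher SNR. The second factor is not available for estimating the density itself. It is determined by the complex zeros of Gaussian mixtures.

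## I. Introduction

This work is about predicting, from the outputs of a noisy channel, how a less noisy channel would perform. Let
$$Y_\gamma=\sqrt\gamma\,X+Z,$$
where $Z$ is standard Gaussian and independent of $X$. The law of $X$ is only known to lie in
$$\mathcal P=\{P:\ \mathbb E_P|X|^p\le M\},\qquad p\ge2,\quad M>0.$$
We observe $n$ independent copies of $Y_{\mathrm{snr}}$. For a given $\gamma>\mathrm{snr}$, we want the Fisher information $I(f)=\int (f')^2/f$ of the probability density function (PDF) of $Y_\gamma$, together with
$$\mathrm{mmse}(X|Y_\gamma)=\frac{1-I(f_{Y_\gamma})}{\gamma},\qquad I(X;Y_\gamma)=h(f_{Y_\gamma})-\tfrac12\log(2\pi e).\tag{1}$$
Here $h$ is the differential entropy, and the first relation is Brown's identity [2].

Cao, Dytso, Fauß, Poor, and Feng [1] gave finite-sample guarantees for estimating the Fisher information and the MMSE at $\gamma=\mathrm{snr}$. They pointed to power allocation [3] and to the integral formulas for entropy [4] as applications. Both need the MMSE at SNRs where no data were collected. A lower SNR can be simulated by adding noise to the samples, but a higher one cannot. We show that, with $\theta=\mathrm{snr}/\gamma<1$, the best possible error is
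$$n^{-\theta/2}\exp\big(-(\kappa(\theta)+o(1))(\log n)^{1/4}\big),\tag{2}$$
where
$$\kappa(\theta)=\frac23\left[2\pi^3\theta^2\left(\cot\frac{\pi\theta}{2}+\frac\theta4\tan\frac{\pi\theta}{2}\right)\right]^{1/4}.\tag{3}$$

Related work mostly stays at or below the SNR of the data. Goldfeld *et al.* [5] estimate the output entropy at the parametric rate from noiseless sub-Gaussian samples. Alghamdi and Calmon [6] obtain consistent estimators of information measures from sample moments. Jiang and Zhang [7] and Chen and Wu [8] compare the scores of two Gaussian mixtures through their Hellinger distance at the same noise level. Going above the observed SNR is a deconvolution problem, and that literature is discussed in Section II. To our knowledge, the minimax rate for the quantities in (1) has not been studied in this regime.

Several of our tools are borrowed. The use of a modulus of continuity follows Donoho and Liu [9]. Polyanskiy, Suresh, and Wu [10], [11] bounded such moduli by complex interpolation in other mixture problems. Fitting a model to a kernel estimate in Hellinger distance is due to Beran [12]. Replacing a Gaussian law by its Gauss quadrature is a device used by Wu and Verdú [13].

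The paper is organized as follows:

- *Section II* reviews the available methods;
- *Section III* proves the stability inequality (Theorem 1) and analyzes a minimum distance estimator (Theorem 2);
- *Section IV* constructs two inputs for which the inequality is sharp (Theorem 3);
- *Section V* deduces the minimax rate (Theorem 4);
- *Section VI* evaluates the constants; and
- *Section VII* contains closing remarks.

*Notation:* The $\mathcal N(0,t)$ density is $\varphi_t$, and $\varphi=\varphi_1$. We write $\langle x\rangle=\sqrt{1+x^2}$ and $\hat u(\xi)=\int e^{-i\xi x}u(x)\,dx$. The analysis uses a large parameter $\omega$. The relation $A\lesssim B$ means $A\le\omega^CB$ for large $\omega$, so it hides *powers of $\omega$*. A quantity is *negligible* if it is $O(e^{-K\omega})$ for every $K$. The constants $c,C>0$ and the $o(\cdot)$ terms depend only on fixed parameters, and are uniform for $\theta$ in compact subsets of $(0,1)$.

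## II. Available Estimators

Put $s=1/\theta$, and let $\mu$ be the law of $\sqrt\gamma X$. The target PDF and the PDF of the rescaled observation $\sqrt s\,Y_{\mathrm{snr}}$ are
$$f=\mu*\varphi\qquad\text{and}\qquad g=\mu*\varphi_s.$$
Subscripts on $\mu$ carry over to $f$ and $g$. The letter $J$ denotes either $I$ or $-h$.

The Bhattacharya estimator [14] and the clipped estimator of [1] target the Fisher information of the sampled PDF. To reach $f$, one can invert the convolution up to a frequency $\omega$. Apart from powers of $\omega$, the bias is $e^{-\omega^2/2}$ and the stochastic error is $n^{-1/2}e^{(s-1)\omega^2/2}$. These balance at $n^{-\theta/2}$. Such polynomial rates are known in supersmooth deconvolution [15]. Kim and Sen [16] recently obtained them for a likelihood estimator of a Gaussian mixture, with an optimal leading exponent under suitable conditions.

Rates are also known for $\int f^2$ [17] and for linear functionals $\int\psi f$ with a given $\psi$ [18], [19]. In the linear case they depend on the decay of $\hat\psi$. For example, analyticity of an integrable $\psi$ in a fixed strip typically gains a factor $e^{-c\omega}$, with $\omega$ of order $\sqrt{\log n}$.

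These results do not settle our problem. The derivative of $J$ is singular at the complex zeros of the unknown $f$, and over $\mathcal P$ these zeros come arbitrarily close to the real axis. What helps is that a nearby zero forces a wide region in which $\mu$ has very little mass. Since $\mu$ is nonnegative, deconvolution is more accurate in such a region. The rate (2) is the balance between these two effects.

## III. A Minimum Distance Estimator

### A. Linearizing the Functionals

Write $\rho=f'/f$ and $L(y)=\sqrt{-2\log f(y)}\ge1$. Define the influence function
$$\psi=-2\rho'-\rho^2\quad\text{if }J=I,\qquad\psi=\log f\quad\text{if }J=-h.$$
The first lemma gives a zero-free region for $f$. Its bound on the real score is known [7].

**Lemma 1.** *Let $z=y+iv$. If $|v|\le1$, then $|f^{(j)}(z)|\le CL(y)^jf(y)$ for $j=0,1,2$. In particular, $|\rho|\le CL$ and $|L'|\le C$ on $\mathbb R$. In the region $|v|\le\pi/(2L(y)+8)$, the function $\psi$ is analytic, and*
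$$\operatorname{Re}f(z)\ge\frac{f(y)}{L(y)+4},\qquad|\psi(z)|\le CL(y)^4.$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $\mu,\mu_0$ have finite second moments, and suppose that $1/f_0$ grows at most polynomially. Put $u=f-f_0$ and $\bar u=|u|+|u'|$. Then*
$$J(f)-J(f_0)=\int\psi_0u+\int D,\qquad0\le D\le CL_0^2\min\{\bar u,\ \bar u^2/f_0\}.$$

*Proof:* See Appendix B. ∎

### B. Stability Under the Removal of Noise

We compare PDFs in the metric
$$d(g_1,g_2)=\left(\int\langle y\rangle^2(g_1-g_2)^2dy+\int\langle y\rangle^{-2}(\sqrt{g_1}-\sqrt{g_2})^2dy\right)^{1/2}.$$
To an accuracy $\epsilon$ we attach a frequency $\omega$ and a truncation level $T$ by
$$\epsilon=e^{-s\omega^2/2},\qquad T=\exp(\omega^{3/4}).$$
Thus $\epsilon^\theta=e^{-\omega^2/2}$. We also set
$$b=\frac\theta3\cot\frac{\pi\theta}2+\frac{\theta^2}{12}\tan\frac{\pi\theta}2.$$
The next lemma is the main step. Part (a) is the usual Hölder estimate for the backward heat equation. Part (b) improves it wherever $f_0$ is small.

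**Lemma 3.** *Fix $B,K>0$. Let $\mu,\mu_0$ have second moments at most $B$, let $d(g,g_0)\le B\epsilon$, and put $u=f-f_0$.*

*(a) We have $\|\langle y\rangle\bar u\|_2+\|u\|_\infty\lesssim\epsilon^\theta$.*

*(b) There are an entire function $U$ and a function $\Lambda\ge0$ with*
$$u(y)=2\epsilon^\theta\operatorname{Re}\big(e^{i\omega y}U(y)\big),\qquad\int_{-2T}^{2T}\Lambda\le C,$$
*such that, for real $|y|\le2T$, complex $|z-y|\le1$, and $R(y)=\min\{L_0(y),K\sqrt\omega\}$,*
$$|U(z)|\le\Lambda(y)\exp\big(-bR(y)^3/\omega+o(\sqrt\omega)\big).\tag{4}$$

*Proof:* See Appendix D. ∎

At a point where $L_0=r\sqrt\omega$, Lemma 1 permits a contour shift that gains $\pi\sqrt\omega/(2r)$ in the exponent, and (4) gains $br^3\sqrt\omega$. The smallest total gain is $\kappa_0\sqrt\omega$, where
$$\kappa_0=\min_{r>0}\Big(\frac\pi{2r}+br^3\Big)=\frac{2\pi}{3r_*},\qquad r_*=\Big(\frac\pi{6b}\Big)^{1/4}.\tag{5}$$
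Direct substitution gives $\kappa(\theta)=\theta^{1/4}\kappa_0$, so that $\kappa_0\sqrt\omega=\kappa(\theta)(\log\epsilon^{-2})^{1/4}$.

**Theorem 1.** *Let $\mu_1,\mu_2$ have second moments at most $B$, and let $d(g_1,g_2)\le\epsilon$. Then, uniformly in $\mu_1,\mu_2$ as $\epsilon\to0$,*
$$|J(f_1)-J(f_2)|\le\epsilon^\theta\exp\big(-(\kappa(\theta)-o(1))(\log\epsilon^{-2})^{1/4}\big).$$

*Proof:* See Appendix E. ∎

### C. Analysis of the Estimator

From the samples $Y^{(1)},\dots,Y^{(n)}$, form the Gaussian kernel estimate
$$\tilde f_n(y)=\frac1n\sum_{j=1}^n\varphi_{a^2}(y-Y^{(j)}),\qquad a=(\log n)^{-1/2}.$$
When $X\sim P$, its mean $\tilde f_P$ is the PDF of $\sqrt{\mathrm{snr}}\,X+\sqrt{1+a^2}\,Z$. Choose $P_n\in\mathcal P$ with
$$d(\tilde f_n,\tilde f_{P_n})\le\inf_{P\in\mathcal P}d(\tilde f_n,\tilde f_P)+n^{-1/2}.\tag{6}$$
For measurability, take the first such law in a fixed sequence whose PDFs are $d$-dense in $\{\tilde f_P:P\in\mathcal P\}$. The squared objective is convex in $P$, and it depends on neither $\gamma$ nor $J$.

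Let $J_\gamma(P)$ denote $J(f_{Y_\gamma})$ when $X\sim P$. The estimator is $J_\gamma(P_n)$.

**Theorem 2.** *For every fixed $\gamma>\mathrm{snr}$,*
$$\sup_{P\in\mathcal P}\big(\mathbb E_P|J_\gamma(P_n)-J_\gamma(P)|^2\big)^{1/2}\le n^{-\theta/2}\exp\big(-(\kappa(\theta)-o(1))(\log n)^{1/4}\big).$$

*Proof:* See Appendix F. ∎

## IV. A Matching Lower Bound

The hard input has two atoms at distance $2r_*\sqrt\omega$ and a faint continuous background. The atoms create a zero of $f$ near the real axis. The background carries an oscillation that the samples cannot detect. Its envelope is described by
$$V_R(x)=\tfrac12(R^2-x^2)_+,\qquad W_R(x)=\tfrac1{4s}(R-|x|)_+^2.$$

**Lemma 4.** *Fix $r\ge0$ and an integer $k\ge4$, and let $R=r\sqrt\omega$. There is a function $A:\mathbb R\to\mathbb C$ such that $A^\sharp(x)=e^{i\omega x}A(x)$ has integral zero and*
$$|A(x)|\lesssim\langle x\rangle^{-k}e^{-V_R(x)},\qquad|(A^\sharp*\varphi_s)(x)|\lesssim\epsilon\,\langle x\rangle^{-k}e^{-W_R(x)}.\tag{7}$$
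*Moreover, $(A^\sharp*\varphi)(y)=\epsilon^\theta e^{i\omega y}U(y)$, where $U$ is entire and $|U(y+iv)|\lesssim\langle y\rangle^{-k}$ for $|v|\le1$. Uniformly for $|z|\le1$,*
$$U(z)=(1+o(1))U(0),\qquad|U(0)|=\exp\big(-br^3\sqrt\omega+o(\sqrt\omega)\big).\tag{8}$$

*Proof:* See Appendix G. ∎

**Theorem 3.** *For all small $\epsilon$, there are two inputs in $\mathcal P$ for which $\chi^2(g_1\|g_0)\le\epsilon^2$ and*
$$J(f_1)-J(f_0)\ge\epsilon^\theta\exp\big(-(\kappa(\theta)+o(1))(\log\epsilon^{-2})^{1/4}\big).$$

*Proof:* See Appendix H. ∎

**Remark 1.** A second moment bound gives $\langle y\rangle^2g(y)\le C$, so $d$ is at most a constant times the Hellinger distance on these mixtures. Theorems 1 and 3 therefore also determine the Hellinger modulus of continuity of $J_\gamma$ on $\mathcal P$, to the same precision.

## V. The Minimax Rate and Applications to the MMSE and the Mutual Information

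**Theorem 4.** *Fix $p\ge2$, $M>0$, and $\gamma>\mathrm{snr}>0$, and let $\theta=\mathrm{snr}/\gamma$. Let $\mathcal T(P)$ be any one of $I(f_{Y_\gamma})$, $\mathrm{mmse}(X|Y_\gamma)$, and $I(X;Y_\gamma)$. Then*
$$\inf_{\mathcal T_n}\sup_{P\in\mathcal P}\big(\mathbb E_P|\mathcal T_n-\mathcal T(P)|^2\big)^{1/2}=n^{-\theta/2}\exp\big(-(\kappa(\theta)+o(1))(\log n)^{1/4}\big),$$
*where the infimum is over all estimators based on $n$ samples of $Y_{\mathrm{snr}}$, and $\kappa$ is given by (3). The estimator $\mathcal T(P_n)$ attains this rate.*

*Proof:* By (1), each $\mathcal T$ is a nonconstant affine function of one of the two functionals $J_\gamma$. The upper bound is thus Theorem 2.

For the lower bound, take $\epsilon=n^{-1/2}$ in Theorem 3. The two laws of the sample have $\chi^2$-divergence at most $(1+1/n)^n-1\le e-1$. Their total variation distance is therefore less than $2/3$. Under one of them, any estimator errs by at least half the difference of the two values of $\mathcal T$ with probability at least $1/6$. ∎

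**Remark 2.** The second factor in (2) is not available for the PDF itself. Run Step 1 of Appendix H with $r=0$. By (8), the resulting $f_0$ and $f_1$ are at distance at least $n^{-\theta/2}\exp(-o((\log n)^{1/4}))$ in $L^1[-1,1]$, and they still cannot be reliably distinguished. Hence the three functionals can be estimated more accurately than $f_{Y_\gamma}$, by a factor that exceeds every power of $\log n$.

## VI. Examples

Inverting (2) gives the number of samples needed for an error $\varepsilon$:
$$n(\varepsilon)=\varepsilon^{-2/\theta}\exp\Big(-\big((2/\theta)^{5/4}\kappa(\theta)+o(1)\big)\big(\log\tfrac1\varepsilon\big)^{1/4}\Big).$$

| $\gamma/\mathrm{snr}$ | Leading factor of the error | $\kappa(\theta)$ | Leading factor of $n(\varepsilon)$ |
|---|---|---|---|
| $3/2$ | $n^{-1/3}$ | 1.47 | $\varepsilon^{-3}$ |
| $2$ | $n^{-1/4}$ | 1.36 | $\varepsilon^{-4}$ |
| $4$ | $n^{-1/8}$ | 1.17 | $\varepsilon^{-8}$ |

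Every 3 dB of extrapolation squares the leading factor of the sample size. These statements are asymptotic. The $o(1)$ term absorbs powers of $\log n$, which matter at practical sample sizes.

## VII. Conclusion

The minimax error for the Fisher information, the MMSE, and the mutual information above the observed SNR has been determined, including the constant in its stretched-exponential factor. A single minimum distance fit attains it.

The results concern scalar inputs and a fixed ratio $\gamma/\mathrm{snr}$. The inputs in the lower bound have polynomial tails, so the optimal rates for bounded or sub-Gaussian inputs are not settled here.

## Appendix A: A Proof of Lemma 1

Write $L=L(y)$. For $|v|\le1$ and $j\le2$, we have $|\varphi^{(j)}(t+iv)|\le C(1+|t|)^j\varphi(t)$. The right side decreases in $|t|\ge2$, and
$$\varphi(L+2)\le e^{-2L-2}f(y).$$
Splitting the mixture integral at $|y-x|=L+2$ gives the derivative bounds. The bound on $L'$ follows from $LL'=-\rho$.

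Next,
$$\operatorname{Re}f(y+iv)=e^{v^2/2}\int\varphi(y-x)\cos(v(y-x))\,\mu(dx).$$
If $|v|\le\pi/(2L+8)$ and $|y-x|\le L+2$, the cosine is at least $\sin\frac\pi{L+4}\ge\frac2{L+4}$. Therefore
$$\operatorname{Re}f(y+iv)\ge\Big(\frac2{L+4}-2e^{-2L-2}\Big)f(y)\ge\frac{f(y)}{L+4}.$$
The bound on $\psi$ follows, since $\psi$ is either $\rho^2-2f''/f$ or the principal logarithm of $f$.

## Appendix B: A Proof of Lemma 2

By Lemma 1, $\rho_0$ and $\psi_0$ grow at most like powers of $\log\langle y\rangle$. This justifies the integrations below.

Let $J=I$. Integration by parts gives $\int f(\rho-\rho_0)^2=I(f)-\int\psi_0f$, and in particular $I(f_0)=\int\psi_0f_0$. So the identity holds with
$$D=f(\rho-\rho_0)^2=\frac{(u'-\rho_0u)^2}{f}=(\rho-\rho_0)(u'-\rho_0u).$$
If $f\ge f_0/2$, then $|\rho|+|\rho_0|\le CL_0$, and the last two expressions give the two bounds. If $f<f_0/2$, then
$$D\le Cf(L^2+L_0^2)\le Cf_0L_0^2,$$
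because $f\log(f_0/f)\le f_0$. In this case also $f_0\le4\min\{|u|,u^2/f_0\}$, which gives the claim.

Let $J=-h$. The identity holds with
$$D=f\log(f/f_0)-u=\int_{f_0}^f\log(t/f_0)\,dt,$$
and $0\le D\le u^2/f_0$. Also, $D\le|u|$ if $u\le0$, while $D\le u\log(1/f_0)$ if $u>0$.

## Appendix C: Two Auxiliary Tools

In the remaining appendices,
$$H=s\omega,\qquad\tau=\omega^{-1/2},\qquad N=\lceil\omega/\sqrt{\log\omega}\,\rceil,\qquad\ell=2\sqrt{sN}.$$
Note that $\ell=o(\sqrt\omega)$ and $\ell^2/\log T\to\infty$. The function $\varphi_\tau$ is negligible outside $[-\ell,\ell]$, and $e^{-\tau\xi^2/2}$ is negligible outside $[-\omega/2,\omega/2]$. Both statements hold uniformly and in $L^1$, with any fixed polynomial weight.

*1) Gauss quadrature.* We need a substitute for $\varphi_s$ whose support is short compared with $\sqrt\omega$.

**Lemma 5.** *There is a probability measure $Q$ on $[-\ell,\ell]$ such that $\Delta(\xi)=\hat Q(\xi)-e^{-s\xi^2/2}$ vanishes to order $2N$ at $0$. For fixed $j\ge0$ and $c>0$, the integral $\int|\Delta^{(j)}(\xi)|e^{-c\omega|\xi|}d\xi$ is negligible.*

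*Proof:* Take the $N$-point Gauss quadrature of $\mathcal N(0,s)$. It is classical [20] that this probability measure is supported in $[-2\sqrt{sN},2\sqrt{sN}]$, matches the first $2N-1$ Gaussian moments, and has a smaller moment of order $2N$. Hence $|\Delta^{(2N)}|\le2(2sN)^N$. Taylor's formula gives
$$|\Delta^{(j)}(\xi)|\le2(2sN)^N\frac{|\xi|^{2N-j}}{(2N-j)!}.$$
The integral is thus at most $4(2sN)^N(c\omega)^{j-2N-1}\lesssim\omega^{-N}$, which is negligible. ∎

*2) The Poisson kernel of a strip.* The harmonic measure of the strip $0<\operatorname{Im}z<H$, seen from $\zeta=t+iv$, has densities
$$\Pi_{0,1}(\zeta,x)=\frac1{2H}\,\frac{\sin(\pi v/H)}{\cosh(\pi(x-t)/H)\mp\cos(\pi v/H)}$$
on the lower and upper boundary lines, respectively.

Let $|\zeta-i\omega|\le2\omega^{3/4}$. Then $\Pi_j(\zeta,x)\le C\omega^{-1}e^{-\pi|x|/H}$. For $|x|=O(\sqrt\omega)$,
$$\Pi_0=\frac{1+o(1)}{2H}\cot\frac{\pi\theta}2,\qquad\Pi_1=\frac{1+o(1)}{2H}\tan\frac{\pi\theta}2.$$
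Since $\int V_R=2R^3/3$ and $\int W_R=R^3/(6s)$, it follows that, uniformly for $0\le R\le C\sqrt\omega$,
$$\int\Pi_0(\zeta,x)V_R(x)\,dx+\int\Pi_1(\zeta,x)W_R(x)\,dx=\frac{bR^3}\omega+o(\sqrt\omega).\tag{9}$$

## Appendix D: A Proof of Lemma 3

Put $\nu=\mu-\mu_0$ and $w=g-g_0$. The bound $\|\langle y\rangle w\|_2\le B\epsilon$ gives
$$\|w\|_1+\|\hat w\|_2+\|\hat w'\|_2\le C\epsilon.$$
For $|\xi|\le\omega$, write $\hat u=e^{(s-1)\xi^2/2}\hat w$. For $|\xi|>\omega$, write $\hat u=e^{-\xi^2/2}\hat\nu$ and use $|\hat\nu|+|\hat\nu'|\le C$. This shows that $\hat u$, $\xi\hat u$, and their first derivatives have $L^2$ norms $\lesssim\epsilon^\theta$. Part (a) follows from Plancherel's identity and $\|u\|_\infty\le\|u\|_2+\|u'\|_2$.

For part (b), let $\alpha(\xi)=\hat\nu(\omega+\xi)$. Then $\hat w(\omega+\xi)=\epsilon\,\alpha(\xi)e^{-H\xi-s\xi^2/2}$, so
$$|\alpha(\xi)|\le\min\{2,\ Ce^{H\xi+s\xi^2/2}\}.\tag{10}$$
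Define $U$ by
$$\hat U(\xi)=\alpha(\xi)e^{-\omega\xi-\xi^2/2}1_{\{\xi\ge-\omega\}}.$$
Since $u$ is real, it has the stated representation. By (10), $|\hat U(\xi)|\le Ce^{-c\omega|\xi|}$.

*Step 1: An analytic function that links input and data.* Define $F$ by
$$\hat F(\xi)=\alpha(\xi)e^{-\tau\xi^2/2}\Big(\hat Q(\xi)1_{\{\xi\ge0\}}+e^{-s\xi^2/2}1_{\{-\omega\le\xi<0\}}\Big).$$
It is entire and bounded on the strip.

On the lower line, compare $F$ with $(e^{-i\omega\cdot}\nu)*Q*\varphi_\tau$. Their transforms agree for $\xi\ge0$. They differ by at most $Ce^{-H|\xi|/2}|\Delta|$ on $[-\omega,0]$, and by at most $2e^{-\tau\xi^2/2}$ for $\xi<-\omega$.

On the upper line, compare $F(\cdot+iH)$ with $\epsilon^{-1}(e^{-i\omega\cdot}w)*\varphi_\tau$. Their transforms agree on $[-\omega,0]$. They differ by at most $2e^{-H\xi}|\Delta|$ for $\xi>0$, and by at most $Ce^{-\tau\xi^2/2}$ for $\xi<-\omega$.

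By Lemma 5, up to uniformly negligible additive terms,
$$|F(x)|\le G_0(x),\qquad|F(x+iH)|\le G_1(x),\tag{11}$$
where $G_0=(\mu+\mu_0)*Q*\varphi_\tau$ and $G_1=\epsilon^{-1}|w|*\varphi_\tau$. Both have integral at most $C$.

*Step 2: Both boundary values are small near $y$.* Fix $|y|\le2T$ and write $R=R(y)$. By part (a), $f(y)+f_0(y)\le3e^{-R^2/2}$. Therefore
$$\int e^{V_R(x-y)}(\mu+\mu_0)(dx)\le C.\tag{12}$$
Because $s>1$, the function $t\mapsto V_R(t)+(x-t)^2/(2s)$ is concave on $[-R,R]$. For $|x|\le R$, its minimum over $\mathbb R$ is therefore attained at $R$ or $-R$, and equals $2W_R(x)$. Hence (12) implies
$$g(x)+g_0(x)\le Ce^{-2W_R(x-y)}.\tag{13}$$

Let $R'=(R-3\ell)_+$, and suppose $t=|x-y|<R'$. From (12),
$$G_0(x)\lesssim e^{-V_R(t+2\ell)}\le e^{-V_{R'}(t)-\ell^2}.$$
For $G_1$, write $|w|=|\sqrt g-\sqrt{g_0}|(\sqrt g+\sqrt{g_0})$ and apply the Cauchy–Schwarz inequality on $[x-\ell,x+\ell]$. The second term of $d$ and (13) give
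$$G_1(x)\lesssim Te^{-W_R(t+\ell)}\le Te^{-W_{R'}(t)-\ell^2/s}.$$
The negligible kernel tails are absorbed in both bounds because $V_R,W_R=O(\omega)$.

Since $\ell^2/\log T\to\infty$, these bounds and (11) show that, for every real $x$,
$$|F(x)|e^{V_{R'}(x-y)}\le G_0(x)+\tfrac1T,\qquad|F(x+iH)|e^{W_{R'}(x-y)}\le G_1(x)+\tfrac1T.\tag{14}$$

*Step 3: Interpolation.* Set
$$\Lambda(y)=\frac1T+\frac1\omega\int(G_0+G_1)(x)\,e^{-\pi|x-y|/H}dx,$$
so that $\int_{-2T}^{2T}\Lambda\le C$. The function $\log|F|$ is subharmonic and bounded above on the strip, so it is at most the Poisson integral of its boundary values. Insert (14), use (9) for the terms $V_{R'}$ and $W_{R'}$, and use Jensen's inequality for the rest. Since $R-R'=o(\sqrt\omega)$, this gives
$$|F(\zeta)|\le\Lambda(y)e^{-bR^3/\omega+o(\sqrt\omega)}\qquad\text{for }|\zeta-y-i\omega|\le2\omega^{3/4}.\tag{15}$$

*Step 4: Return to $U$.* Let $\sigma^2=s+\tau-1$ and $\tilde U=U*\varphi_{\sigma^2}$. Then
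$$F(z+i\omega)-\tilde U(z)=\frac1{2\pi}\int_0^\infty\alpha(\xi)\Delta(\xi)e^{-\omega\xi-\tau\xi^2/2+i\xi z}d\xi,$$
which is negligible for $|\operatorname{Im}z|\le\omega/2$. Comparing transforms also gives $U(z)=\mathbb E[\tilde U(z+i\sigma Z)]$.

For $|\operatorname{Im}z|\le1$, the event $|\sigma Z|>\omega^{3/4}$ contributes at most
$$\int|\hat U(\xi)|e^{|\xi|}\,\mathbb P\big[|\sigma Z-\sigma^2\xi|>\omega^{3/4}\big]d\xi$$
to this expectation. Splitting at $|\xi|=\sqrt\omega$ shows that this is negligible. On the complementary event, (15) applies. Negligible terms are absorbed because $\Lambda\ge1/T$, and (4) follows.

## Appendix E: A Proof of Theorem 1

Let $\mu_*$ have a density proportional to $\langle x\rangle^{-4}$, and put $\mu_0=(1-\epsilon^2)\mu_1+\epsilon^2\mu_*$. Then $d(g_j,g_0)\le C\epsilon$ for $j=1,2$. It suffices to show, for $f\in\{f_1,f_2\}$, that
$$|J(f)-J(f_0)|\le\epsilon^\theta e^{-(\kappa_0-o(1))\sqrt\omega}.\tag{16}$$
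We apply Lemmas 2 and 3, with $K$ chosen so that $bK^3\ge\kappa_0$.

*The tails.* Since $f_0\ge c\epsilon^2\langle y\rangle^{-4}$, we have $L_0^4\lesssim\langle y\rangle^{1/4}$ on $\mathbb R$ and $L_0\lesssim1$ on $[-2T,2T]$. By Lemma 3(a) and the Cauchy–Schwarz inequality,
$$\int_{|y|>T}(|\psi_0u|+D)\lesssim\epsilon^\theta T^{-1/4}.$$

*The remainder.* On the set where $|y|\le T$ and $L_0\le K\sqrt\omega$, use $D\lesssim\bar u^2/f_0$. The integral is $\lesssim\epsilon^{2\theta}e^{K^2\omega/2}$, which is $\epsilon^\theta$ times a negligible factor.

On the set where $|y|\le T$ and $L_0>K\sqrt\omega$, use $D\lesssim\bar u$. By (4) and Cauchy's estimate for $U'$, the integral is at most $\epsilon^\theta e^{-(bK^3-o(1))\sqrt\omega}$.

*The linear term.* Choose $T'\in[T,2T]$ with $\Lambda(T')+\Lambda(-T')\le C/T$. We have
$$\int_{-T'}^{T'}\psi_0u=2\epsilon^\theta\operatorname{Re}\int_{-T'}^{T'}\psi_0(z)e^{i\omega z}U(z)\,dz.$$
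By Lemma 1, the path can be moved to the curve $z=y+i\pi/(2L_0(y)+8)$. This curve has bounded slope, and $|\psi_0|\lesssim1$ between it and the real axis. The two vertical sides contribute $\lesssim1/T$ to the last integral. By (4), the curve contributes at most
$$\int_{-T'}^{T'}\Lambda(y)\exp\Big(-\frac{\pi\omega}{2(L_0(y)+4)}-\frac{bR(y)^3}\omega+o(\sqrt\omega)\Big)dy.$$
If $L_0\le K\sqrt\omega$, then $R^3/\omega=(L_0+4)^3/\omega-O(1)$, and (5) bounds the exponent by $-(\kappa_0-o(1))\sqrt\omega$. Otherwise the same bound follows from $bK^3\ge\kappa_0$. Adding the three parts proves (16).

## Appendix F: A Proof of Theorem 2

Since $\varphi_{a^2}\le1/a$, we have $\operatorname{Var}\tilde f_n(y)\le\tilde f_P(y)/(na)$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, we get
$$\mathbb E\,d^2(\tilde f_n,\tilde f_P)\le\frac1{na}\Big(\int\langle y\rangle^2\tilde f_P+\pi\Big)\le\frac C{na}.$$
Dilate $\tilde f_{P_n}$ and $\tilde f_P$ by the factor $\theta^{-1/2}$, and let $\delta_n$ be the distance between the results. A fixed dilation changes $d$ by a bounded factor. So (6) and the triangle inequality give $\mathbb E\delta_n^2\le C/(na)$.

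The dilated PDFs are those of Theorem 1, with $\theta$ replaced by $\theta_n=\theta/(1+a^2)$. Fix $0<\kappa'<\kappa(\theta)$, and put
$$\Phi_n(\epsilon)=\epsilon^{\theta_n}\exp\big(-\kappa'(\log\epsilon^{-2})^{1/4}\big).$$
Theorem 1 is locally uniform in $\theta$. Hence there is $\epsilon_0>0$ such that, for all large $n$, the estimation error is at most $\Phi_n(\epsilon)$ whenever $\delta_n\le\epsilon\le\epsilon_0$. After reducing $\epsilon_0$, we may assume that $\Phi_n(\epsilon)/\epsilon$ decreases on $(0,\epsilon_0]$. On the event $\delta_n\le\epsilon_0$, the error is then at most
$$\Phi_n(n^{-1/2})(1+\sqrt n\,\delta_n).$$

The complementary event has probability at most $C/(na)$. Also, $J_\gamma$ is bounded on $\mathcal P$, since $0\le I(f_{Y_\gamma})\le1$ and $0\le I(X;Y_\gamma)\le\frac12\log(1+\gamma M^{2/p})$. The root mean squared error is therefore at most
$$Ca^{-1/2}\big(\Phi_n(n^{-1/2})+n^{-1/2}\big).$$
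Finally, $n^{-\theta_n/2}\le Cn^{-\theta/2}$ because $a^2=1/\log n$. Letting $\kappa'\uparrow\kappa(\theta)$ gives the result.

## Appendix G: A Proof of Lemma 4

*Step 1: Construction.* Take the bounded harmonic function on the strip with boundary values $-V_{R+2\ell}$ on the lower line and $-W_{R+2\ell}$ on the upper line. It equals $\log|F_*|$ for a zero-free analytic function $F_*$ with $|F_*|\le1$. The boundary values are Lipschitz, so $F_*$ is continuous up to the boundary. Put
$$F(z)=e^{-z^2/\omega^2}F_*(z),\qquad F_v(x)=F(x+iv),\qquad\hat F=\hat F_0.$$
For $0\le v\le H$, we have $|F_v(x)|\le Ce^{-x^2/\omega^2}\lesssim\langle x\rangle^{-k}$. Shifting contours gives $\hat F_v(\xi)=e^{-v\xi}\hat F(\xi)$ and
$$|\hat F^{(j)}(\xi)|\lesssim\min\{1,e^{H\xi}\},\qquad j\le k.\tag{17}$$

Let $\chi$ be a smooth cutoff with uniformly bounded derivatives, equal to $0$ on $(-\infty,-\omega]$ and to $1$ on $[-\omega/2,\infty)$. Define
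$$\hat A(\xi)=\hat F(\xi)e^{-\tau\xi^2/2}\Big(1_{\{\xi\ge0\}}+\chi(\xi)\hat Q(\xi)e^{s\xi^2/2}1_{\{\xi<0\}}\Big),$$
and let $\hat U(\xi)=\hat A(\xi)e^{-\omega\xi-\xi^2/2}$. Then $U$ is entire and $A^\sharp*\varphi=\epsilon^\theta e^{i\omega\cdot}U$.

*Step 2: Error terms.* For $|v|\le1$, write
$$\begin{aligned}A&=F_0*\varphi_\tau+\mathcal E_0,\\U(\cdot+iv)&=F_{\omega+v}*\varphi_{1+\tau}+\mathcal E_1,\\\epsilon^{-1}e^{-i\omega\cdot}(A^\sharp*\varphi_s)&=F_H*Q*\varphi_\tau+\mathcal E_2.\end{aligned}\tag{18}$$
The transforms of the errors are
$$\begin{aligned}\hat{\mathcal E}_0&=\hat Fe^{-\tau\xi^2/2}\big(\chi e^{s\xi^2/2}\Delta\,1_{\{\xi<0\}}+\chi-1\big),\\\hat{\mathcal E}_1&=\hat{\mathcal E}_0\,e^{-(\omega+v)\xi-\xi^2/2},\\\hat{\mathcal E}_2&=\hat Fe^{-H\xi-\tau\xi^2/2}\big((\chi-1)\hat Q-\Delta\,1_{\{\xi>0\}}\big).\end{aligned}$$
They are $k$ times continuously differentiable, because $\Delta$ vanishes to order $2N$ at $0$.

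Now use (17), the inequality $\omega\xi+\xi^2/2\le-\omega|\xi|/2$ on $[-\omega,0]$, and $s>1$. They show that each transform and its first $k$ derivatives are
$$\lesssim e^{-c\omega|\xi|}\sum_{j\le k}|\Delta^{(j)}(\xi)|+|\xi|^ke^{-\tau\xi^2/2}1_{\{\xi\le-\omega/2\}}.$$
By Lemma 5, this has a negligible integral. Hence $\langle x\rangle^k|\mathcal E_j(x)|$ is uniformly negligible for $j=0,1,2$.

*Step 3: Main terms.* For $|t|\le2\ell$,
$$V_{R+2\ell}(x-t)\ge V_R(x),\qquad W_{R+2\ell}(x-t)\ge W_R(x).$$
The kernels $\varphi_\tau$ and $Q*\varphi_\tau$ are negligible outside $[-2\ell,2\ell]$. Also, $\langle x-t\rangle^{-k}\le C\langle x\rangle^{-k}\langle t\rangle^k$ and $V_R,W_R=O(\omega)$. Thus (18) yields (7) and the decay of $U$. In particular $A$ is integrable, and $\int A^\sharp=\hat A(-\omega)=0$.

By (9), $\log|F(i\omega)|=-br^3\sqrt\omega+o(\sqrt\omega)$. On a disc of radius $c\omega$ about $i\omega$, the Poisson kernels are $O(1/\omega)$, so $\log|F|=O(\sqrt\omega)$ there. The gradient estimate for harmonic functions gives $F'/F=O(\omega^{-1/2})$ on the disc of half that radius. Therefore
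$$\frac{F(i\omega+z-t)}{F(i\omega)}=\exp\big(O((1+|t|)\omega^{-1/2})\big)\qquad\text{for }|z|\le1,\ |t|\le c\omega/4.$$
Integrate against $\varphi_{1+\tau}(t)$, whose mass on $|t|>c\omega/4$ is negligible. This gives $U(z)=(1+o(1))F(i\omega)$, and (8) follows.

## Appendix H: A Proof of Theorem 3

*Step 1: The two inputs.* Fix an integer $k>p+1$. Apply Lemma 4 with $r=r_*$ and $R=r\sqrt\omega$. Let $q_1=\omega^{-k}$ and $\beta=\omega^{-k-2}$, and define
$$\begin{aligned}\mu_0&=q_0\delta_{-R}+q_1\delta_R+\beta\langle x\rangle^{-k}e^{-V_R(x)}dx,\\\mu_1&=\mu_0+\omega^{-m}\operatorname{Re}\big(\eta A^\sharp(x)\big)dx.\end{aligned}$$
Here $q_0=1-o(1)$ makes the total mass one, $m$ is a large constant, and $\eta$ is a complex number of modulus one.

By (7), if $m$ is large enough, the perturbation is dominated by the continuous part of $\mu_0$. It has mass zero, so $\mu_1$ is a probability measure. Moreover,
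$$\int|x+R|^p\mu_j(dx)\le CR^p\omega^{-k}+C\beta\to0.$$
After translation by $R$ and division by $\sqrt\gamma$, both laws therefore belong to $\mathcal P$. Translation affects neither $J$ nor $\chi^2$, so we keep the centered coordinates.

Using the atoms for $|x|\le R$ and the continuous part for $|x|>R$, we get $g_0(x)\gtrsim\langle x\rangle^{-k}e^{-2W_R(x)}$. With (7), this gives
$$\chi^2(g_1\|g_0)\le\omega^{C-2m}\epsilon^2,$$
where $C$ does not depend on $m$. This is at most $\epsilon^2$ if $m$ is large enough.

*Step 2: Reduction to an oscillatory integral.* Put
$$S=\int\psi_0(y)e^{i\omega y}U(y)\,dy,$$
and choose $\eta$ so that $\eta S=|S|$. Since $D\ge0$ in Lemma 2,
$$J(f_1)-J(f_0)\ge\omega^{-m}\epsilon^\theta|S|.\tag{19}$$
We evaluate $S$ using the rectangle $|y|\le T$, $0\le v\le3\pi/(4R)$, where $z=y+iv$.

*Step 3: The zeros of $f_0$.* We have $f_0(y)\gtrsim e^{-R^2/8}$ for $R/2\le|y|\le R$, and $f_0(y)\gtrsim\langle y\rangle^{-k}$ for $|y|\ge R$. Thus $L_0(y)\le R/2+o(R)$ for $R/2\le|y|\le T$. By Lemma 1, $\operatorname{Re}f_0>0$ and $|\psi_0|\lesssim1$ on this part of the rectangle.

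For $|y|\le R$, write
$$f_0(z)=\varphi(z)e^{-R^2/2}\Big(q_0e^{-Rz}+q_1e^{Rz}+\beta\int e^{xz-(x^2-R^2)_+/2}\langle x\rangle^{-k}dx\Big).$$
Since $xy-(x^2-R^2)_+/2\le R|y|$, the last term has modulus at most $2\beta e^{R|y|}$. Put $\zeta=Rz-\frac12\log(q_0/q_1)$. Then $f_0(z)$ is a positive constant times $\varphi(z)G(\zeta)$, where
$$|G(\zeta)-\cosh\zeta|\le2\omega^{-2}\cosh(\operatorname{Re}\zeta).\tag{20}$$

In the strip $0\le\operatorname{Im}\zeta\le3\pi/4$, and outside any fixed disc about $i\pi/2$, we have $|\cosh\zeta|\ge c\cosh(\operatorname{Re}\zeta)$. By Rouché's theorem, $f_0$ has exactly one zero $z_0$ in the rectangle. It is simple, and
$$z_0=o(1),\qquad\operatorname{Im}z_0=(1+o(1))\frac\pi{2R}.$$
By (20) and Cauchy's estimates, $G'\to i$ and $G''\to0$ at the zero. Hence, near $z_0$,
$$\rho_0(z)=\frac1{z-z_0}+c_0+O(z-z_0),\qquad c_0=O(R).\tag{21}$$

On the top side with $|y|\le R/2$, (20) gives $|f_0(z)|\ge cf_0(y)$. The derivative bounds of Lemma 1 then give $|\rho_0|+|\rho_0'|\lesssim1$ there. If $J=-h$, cut the rectangle vertically from $z_0$ to the top side, and bound $\log f_0$ by integrating $\rho_0$ along the top side from $y=\pm R/2$. For either functional, $|\psi_0|\lesssim1$ on the whole top side.

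*Step 4: The contribution of the zero.* By Lemma 1 and the decay of $U$, the real tails $|y|>T$ and the vertical sides contribute $\lesssim1/T$ to $S$. By (5), the top side contributes
$$\lesssim e^{-3\pi\omega/(4R)}=e^{-\frac98\kappa_0\sqrt\omega}.$$

If $J=I$, then (21) shows that $\psi_0$ has principal part $(z-z_0)^{-2}-2c_0(z-z_0)^{-1}$. The residue of the integrand is
$$e^{i\omega z_0}\big((i\omega-2c_0)U(z_0)+U'(z_0)\big)=(1+o(1))\,i\omega\,e^{i\omega z_0}U(0),$$
where we used (8), Cauchy's estimate, and $c_0=O(\sqrt\omega)$.

If $J=-h$, then $\psi_0$ jumps by $2\pi i$ across the cut. By (8), the cut contributes a term of modulus
$$2\pi\Big|\int_0^{3\pi/(4R)-\operatorname{Im}z_0}e^{i\omega z_0-\omega t}U(z_0+it)\,dt\Big|=(1+o(1))\frac{2\pi}\omega\big|e^{i\omega z_0}U(0)\big|.$$

In both cases the contribution of $z_0$ has modulus
$$\exp\Big(-\Big(\frac\pi{2r_*}+br_*^3+o(1)\Big)\sqrt\omega\Big)=e^{-(\kappa_0+o(1))\sqrt\omega},$$
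which dominates all the other contributions. Substituting into (19) completes the proof.
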